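\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\Csocial}{C_{\mathrm{social}}}
\newcommand{\Ccog}{C_{\mathrm{cog}}}

\begin{document}

\title{Two Phases of Pareto-Improvement-Driven Opinion Dynamics with Uniform Updates on Directed Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
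\maketitle

\begin{abstract}
In the Pareto-improvement-driven opinion dynamics of Luo et al., individuals who all know the truth move toward it only when this does not raise their social pressure. Simulations indicate that dense networks obstruct the truth, but the existing theory only says which outcomes are possible or certain. This paper estimates their probabilities, assuming that each update is uniform among the available Pareto improvements. We prove that the model has two phases on weighted directed Erd\H{o}s--R\'enyi networks with $n$ nodes and link probability $c/(n-1)$, conditioned on positive out-degrees. Let the initial opinions be independent and uniform on $K\ge2$ consecutive values. For fixed $c\le2$, all but a stochastically bounded number of individuals end at the truth, wherever it lies in an opinion set of size up to $e^{\gamma n}$ for some $\gamma>0$. Nobody needs to express it initially. For $c$ above an explicit constant and a truth at least $28K$ beyond the initial range, with high probability fewer than a quarter of the individuals ever advance that far. The proofs rest on two inequalities that hold on every network. One of them also shows that undirected networks with equal weights are unlikely to cover more than a polynomial multiple of $K$. Finally, when $K\ge4$ and the truth is an endpoint of a uniformly occupied opinion set, sufficiently dense networks leave it in the minority, as the simulations suggested.
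\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Pluralistic ignorance is the situation in which a group publicly upholds a view that its members privately reject~\cite{prentice}. Luo, Zhang, Liu, Zhu, and Mei~\cite{luo} explain it with the Pareto-Improvement-Driven (PID) opinion dynamics. Each individual bears a social cost for disagreeing with others and a cognitive cost for deviating from the truth, and accepts no change of opinion that raises either cost. Every consensus, true or false, is then permanent.

Two messages of~\cite{luo} concern the ability of a group to escape this trap. The first is a theorem: if nobody expresses the truth initially, no network reaches it with probability one. The second comes from simulations: consensus on the truth is most frequent on moderately sparse, well-mixed networks and becomes rarer as links are added.

The theorem does not say how likely the truth is to emerge. The simulations are not explained by the theory either. Indeed, it is reported in~\cite{luo} that every simulated network that reached the truth violated the graph-theoretic condition for guaranteed consensus. This leaves a basic question open: how far toward the truth does a typical group move, and which property of its network determines that distance?

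This paper shows that the answer changes drastically with link density. A sparse directed random network can cover a distance exponential in the number of individuals. A dense one stalls within a constant multiple of its initial range of opinions.

\subsection{Literature review}
Under weighted averaging~\cite{degroot}, the weighted-median mechanism~\cite{mei22,mei24}, and mixtures of the two~\cite{cheng}, opinions never leave their initial range. A PID update, in contrast, may overshoot the opinions of all neighbors. Cohesive sets, which go back to Morris~\cite{morris}, characterize the equilibria of both the weighted-median model~\cite{mei24} and the PID model~\cite{luo}. For the latter, \cite{luo} also gives a sufficient condition for the truth to emerge with positive probability, and characterizes the seed sets that guarantee it. To our knowledge, no estimate of the outcome probabilities on random networks has been published.

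That fewer links can improve collective accuracy is known in other models. Zollman~\cite{zollman} observed it in simulations of learning communities. For asynchronous majority dynamics, Feldman et al.~\cite{feldman} proved correct consensus on bounded-degree expanders. Mohan and Pra{\l}at~\cite{mohan} proved it on connected random graphs with link probability $o(1)$, and showed that it fails with positive probability when the link probability is constant. In these two works the opinions are binary, and the network has to aggregate private signals that are mostly correct. Here the group has to produce a long succession of opinions that nobody held initially.

Our analysis borrows two ideas. The first is that nodes of low degree drive threshold cascades, as in the cascade window of Watts~\cite{watts}. The fixed-point condition in Appendix~\ref{app:large} is of the type known from bootstrap percolation on directed random graphs~\cite{amini,detering}. In those works the seeds are supplied from outside, whereas we show that the PID dynamics generates its own. The second is the energy function of symmetric networks~\cite{hopfield}. The drag introduced in Section~\ref{sec:drag} replaces it on directed networks, where no such function is available in general.

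\subsection{Statement of contributions}
All results assume that the updating individual chooses uniformly among its Pareto improvements.

Our main result, Theorem~\ref{th:main}, establishes two phases on directed Erd\H{o}s--R\'enyi (E--R) networks with link probability $c/(n-1)$, positive out-degrees, and independent link weights normalized at each node. For fixed $c\le2$ and independent uniform initial opinions, all but a stochastically bounded number of individuals reach the truth, even from an exponential distance. For all $c$ above an explicit constant, and any initial state on one side of the truth, most individuals stay within a constant multiple of the initial range. The behavior therefore changes between two constant values of the mean degree.

The two halves follow from results on arbitrary networks. Theorem~\ref{th:self} shows that, at every false opinion, the network behaves at least as well as if a random quarter of its single-neighbor individuals had been seeded. Theorem~\ref{th:drag} bounds the distance a group can travel by a combinatorial quantity, the drag. It implies that reciprocal influence is an obstacle at any density (Corollary~\ref{cor:rec}).

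Lastly, Theorem~\ref{th:extreme} treats the initial condition simulated in~\cite{luo}, with at least four opinions and the truth at an endpoint. Although a positive fraction of individuals then expresses the truth from the start, it remains a minority opinion on sufficiently dense networks.

We do not determine the behavior at intermediate densities, and we do not prove that there is a single critical density.

\subsection{Organization}
Section II defines the dynamics and the random networks. Section III states and proves the theorems. Section IV concludes. The lemmas are proved in the appendices.

\section{Notations and Model Setup}
Let $\V=\{1,\dots,n\}$ be the set of nodes and let $W=(w_{ij})$ be a row-stochastic influence matrix. Node $j$ is an out-neighbor of $i$ if $w_{ij}>0$. For $\A\subseteq\V$, write $w_i(\A)=\sum_{j\in\A}w_{ij}$. Opinions lie in a finite set $\bO$ of consecutive integers, which contains the truth $\theta$. For $x\in\bO^n$, let $\V_{\le z}(x)=\{j\mid x_j\le z\}$, and define $\V_{\ge z}(x)$, $\V_{>z}(x)$, and $\V_{=z}(x)$ likewise. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

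The two costs of opinion $z$ to node $i$ are
\[
\Csocial^i(z;x)=\sum_jw_{ij}|z-x_j|,\qquad \Ccog^i(z)=|z-\theta|.
\]
Summing over unit steps gives, for integers $u<v$,
\begin{multline}\label{eq:diff}
\Csocial^i(u;x)-\Csocial^i(v;x)\\
=\sum_{\ell=u}^{v-1}\big(2w_i(\V_{>\ell}(x))-1\big).
\end{multline}

\begin{definition}[PID opinion dynamics with uniform updates]\label{def:pid}
Let $P_i(x)$ be the set of $z\in\bO$ with $\Csocial^i(z;x)\le\Csocial^i(x_i;x)$ and $\Ccog^i(z)\le\Ccog^i(x_i)$. At each time step, a uniformly random node $i$ replaces its opinion by a uniformly random element of $P_i(x(t))$.
\end{definition}

This is Definition~1 of~\cite{luo}, where the distribution of the random choice is left unspecified. A set $\M\subseteq\V$ is \emph{strictly cohesive} if $w_i(\M)>1/2$ for every $i\in\M$. We use the following results.

\begin{fact}[Lemma 2 and Theorems 1 and 2 of~\cite{luo}]\label{fact}
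Each $P_i(x)$ is a set of consecutive integers. Almost surely, $x(t)$ reaches an equilibrium $x^*$ in finite time. The sets $\V_{\le z}(x^*)$ for $z<\theta$ and $\V_{\ge z}(x^*)$ for $z>\theta$ are strictly cohesive.
\end{fact}

Note that $x_i\in P_i(x)$, and that $x_i$ is the smallest element of $P_i(x)$ when $x_i<\theta$.

\begin{definition}[Weighted E--R network]\label{def:er}
Let $0<c\le n-1$ and let $\nu$ be a probability distribution on $(0,1]$ with mean $\mu$. In $\ER(n,c,\nu)$, each ordered pair of distinct nodes is a link independently with probability $c/(n-1)$, conditioned on every node having an out-neighbor. The links receive independent raw weights with distribution $\nu$, and each row is normalized to sum to one.
\end{definition}

The rows of $W$ are independent. Given the out-degree and the list of weights of a node, its out-neighbors form a uniformly random sequence of distinct other nodes. For fixed $c$, the out-degree converges in distribution to
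\[
p_d=\frac{c^d}{d!\,(e^c-1)},\qquad d\ge1.
\]

\begin{remark}
The simulations in~\cite{luo} also normalize random weights from $(0,1]$, but they keep only strongly connected networks. We condition on the weaker event that is needed to define $W$. For $c\ge2\log n$ the network is strongly connected with high probability, so our results on dense networks hold under either conditioning. Our result on sparse networks is proved for Definition~\ref{def:er} only.
\end{remark}

\section{Theoretical Analysis}

\subsection{The two phases}
Call a link \emph{heavy} if $w_{ij}>1/2$. A node has at most one outgoing heavy link. Let $\U$ be the set of nodes from which heavy links can be followed forever, that is, the nodes whose heavy path runs into a cycle.

For fixed $c$, the probability $R_n$ that a node has a heavy link tends to $R=\sum_dp_dr_d$. Here $r_d$ is the probability that one of $d$ independent raw weights exceeds the sum of the others. We have $r_1=1$. Also $r_3<1$, because three raw weights lie in a common interval $(a,2a]$ with positive probability. Hence $0<R<1$.

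\begin{theorem}[Two phases on E--R networks]\label{th:main}
Consider the dynamics of Definition~\ref{def:pid} on $\ER(n,c,\nu)$.
\begin{enumerate}
\item \emph{Sparse phase.} Fix $\nu$ and $c\in(0,2]$. There is $\gamma>0$ with the following property. Suppose that $|\bO|\le e^{\gamma n}$, and that the initial opinions are independent of each other and of $W$, and uniform on a common set of $K\ge2$ consecutive values. Then, for every $\theta\in\bO$,
\[
\bP\big(x_i^*=\theta\text{ for all }i\notin\U\big)=1-O(1/n).
\]
Moreover, $\bE|\U|=O(1)$ and $\bP(\U=\emptyset)\to(1-R)e^R$. All constants depend only on $c$ and $\nu$.

\item \emph{Dense phase.} For every $\varepsilon\in(0,1/4]$ there are constants $\Lambda,\gamma,n_0>0$, with $\Lambda=1000$ for $\varepsilon=1/4$, with the following property. Let $n\ge n_0$ and $c\mu\ge\Lambda$, where $c$ may depend on $n$. Suppose that all initial opinions lie in $\{b-K+1,\dots,b\}$, and that the integer $D\ge7K/\varepsilon$ satisfies $b+D\le\theta$. Then, with probability at least $1-e^{-\gamma n}$, fewer than $\varepsilon n$ nodes ever express an opinion $\ge b+D$. The initial state may depend on $W$.
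\end{enumerate}
\end{theorem}

The two statements are proved in Sections~\ref{sec:self} and~\ref{sec:drag}. By symmetry, Statement 2) also applies to initial opinions above $\theta$.

\begin{remark}
Let everybody start at $0$ or $1$ by a fair coin toss, and let $\bO=\{0,\dots,\theta\}$ with $57\le\theta<e^{\gamma n}$. With high probability, the sparse network carries a fraction $1-o(1)$ of its members to $\theta$, while on the dense network more than three quarters never reach $57$. Thus the impossibility theorem of~\cite{luo} does not prevent the truth from emerging with high probability. For $c=2$ and large $n$, the probability of exact consensus on $\theta$ exceeds $0.93$ with equal weights, where $R=p_1$. It exceeds $0.52$ with uniform raw weights, where $r_d=1/(d-1)!$.
\end{remark}

\begin{remark}
Statement 1) cannot hold without an exceptional set. Two nodes that are joined by heavy links in both directions and start at the same false opinion never move. The number $N$ of such pairs satisfies $\bE N\ge R_n^2(K-1)/(2K^2)$. Distinct such pairs are disjoint, so $\bE[N(N-1)]\le(\bE N)^2$. Hence $\bP(N>0)\ge\bE N/(1+\bE N)$, which is bounded away from zero for fixed $K$.
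\end{remark}

\subsection{Emergence of the truth via self-seeding}\label{sec:self}
Call node $i$ a \emph{follower} if $w_{ij}=1$ for some $j\neq i$. A follower that lags behind its out-neighbor may overshoot it. The next lemma says that this gives the follower a definite chance of skipping any given false opinion, whatever the other nodes do. Its proof is in Appendix~\ref{app:skip}.

\begin{lemma}[Followers skip opinions]\label{lem:skip}
Fix $z\in\bO$ with $z<\theta$ and let $a=\theta-z$. Set $h(z)=1$ and, for $y\ne z$,
\[
h(y)=\begin{cases}
0,&|y-\theta|<a,\\
1/2,&|y-\theta|\in\{a,a+1\},\\
3/4,&|y-\theta|\ge a+2.
\end{cases}
\]
\begin{enumerate}
\item The average of $h$ over any set of at least two consecutive integers is at most $3/4$.
\item If $i$ is a follower, then for every $x\in\bO^n$ the average of $h$ over $P_i(x)$ is at most $h(x_i)$.
\end{enumerate}
\end{lemma}

Given $W$, let $\Z$ be the random set obtained from $\V$ by deleting each follower independently with probability $1/4$.

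\begin{theorem}[Self-seeding]\label{th:self}
Consider the dynamics of Definition~\ref{def:pid} on any network $W$, with initial opinions independent and uniform on a common set of $K\ge2$ consecutive values. For $\B\subseteq\V$, let $q_{\B}$ be the probability that $\Z$ contains a strictly cohesive set that is not contained in $\B$. Then
\[
\bP\big(x_i^*\ne\theta\text{ for some }i\notin\B\big)\le|\bO|\,(4/3)^{|\B|}\,q_{\B}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (comparison with $\Z$):} Let $\F$ be a family of subsets of $\V$ that is closed under taking supersets. We show that, for every $z\ne\theta$,
\begin{equation}\label{eq:dom}
\bP\big(\V_{=z}(x^*)\in\F\big)\le\bP(\Z\in\F).
\end{equation}
By symmetry, assume $z<\theta$. For $v\in[0,1]^n$, form a random set by including each $i$ independently with probability $v_i$, and let $F(v)$ be the probability that this set belongs to $\F$. The function $F$ is affine and non-decreasing in each coordinate.

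Let $v_i(t)=h(x_i(t))$ if $i$ is a follower and $v_i(t)=1$ otherwise. An update changes at most one coordinate, and by Lemma~\ref{lem:skip} it does not increase that coordinate in conditional expectation. Hence $F(v(t))$ is a bounded supermartingale. Its limit equals $1$ whenever $\V_{=z}(x^*)\in\F$, because $h(z)=1$. The left side of~\eqref{eq:dom} is therefore at most $\bE F(v(0))$, which equals $F(\bE v(0))$ by independence. Lemma~\ref{lem:skip} gives $\bE v_i(0)\le3/4$ for followers, and~\eqref{eq:dom} follows.

\emph{Step 2 (locating the failure):} Let $\F$ consist of the sets $\A$ such that $\A\cup\B$ contains a strictly cohesive set not contained in $\B$. Suppose some node outside $\B$ ends below $\theta$, and let $z=\min_{i\notin\B}x_i^*$. By Fact~\ref{fact}, $\V_{\le z}(x^*)$ is strictly cohesive. It lies in $\V_{=z}(x^*)\cup\B$ but not in $\B$, so $\V_{=z}(x^*)\in\F$. The case of a node ending above $\theta$ is symmetric. By~\eqref{eq:dom} and a union bound over $z$, the probability in the theorem is at most $|\bO|\,\bP(\Z\in\F)$.

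The event $\Z\in\F$ depends only on $\Z\setminus\B$. Consequently,
\[
q_{\B}\ge\bP(\B\subseteq\Z)\,\bP(\Z\in\F)\ge(3/4)^{|\B|}\,\bP(\Z\in\F),
\]
which completes the proof.
\end{proof}

\begin{remark}
By Theorem~6 of~\cite{luo}, a set of truthful seeds guarantees consensus on $\theta$ exactly when it meets every non-empty strictly cohesive set. Thus $q_\emptyset$ is the probability that a random quarter of the followers fails as a seed set. If it is small, no seeds are needed, and the distance to the truth costs only a linear factor.
\end{remark}

To apply Theorem~\ref{th:self}, we treat small and large strictly cohesive sets separately. The proofs are in Appendices~\ref{app:small} and~\ref{app:large}.

\begin{lemma}[Small strictly cohesive sets]\label{lem:small}
Fix $\nu$ and $c>0$. There is $\delta>0$ such that, with probability $1-O(1/n)$, every strictly cohesive set of $\ER(n,c,\nu)$ with at most $\delta n$ nodes is contained in $\U$. There is $\rho>0$ such that $\bP(|\U|=t)\le e^{-\rho t}$ for all $t\ge1$ and all large $n$. Finally, $\bP(\U=\emptyset)\to(1-R)e^R$.
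\end{lemma}

\begin{lemma}[Large strictly cohesive sets]\label{lem:large}
Fix $\nu$, $c\in(0,2]$, and $\delta>0$. There is $\gamma>0$ such that, for large $n$, the probability over $W$ and $\Z$ that $\Z$ contains a strictly cohesive set with more than $\delta n$ nodes is at most $e^{-2\gamma n}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}, Statement 1)]
The claims about $\U$ follow from Lemma~\ref{lem:small}. Take $\delta$ from that lemma and $\gamma$ from Lemma~\ref{lem:large}. With probability $1-O(1/n)$, the network satisfies $|\U|\le\sqrt n$, and each strictly cohesive set not contained in $\U$ has more than $\delta n$ nodes. Apply Theorem~\ref{th:self} with $\B=\U$ to every such network and average over $W$. The probability that some node outside $\U$ misses $\theta$ is at most
\[
O(1/n)+e^{\gamma n}(4/3)^{\sqrt n}e^{-2\gamma n}=O(1/n).\qedhere
\]
\end{proof}

\subsection{Drag and the persistence of pluralistic ignorance}\label{sec:drag}
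We now bound how far a group can move. By~\eqref{eq:diff}, a node that steps from $\ell$ to $\ell+1$ changes its social cost by $1-2w$, where $w$ is its weight on the nodes already beyond $\ell$. Early movers pay and late movers gain. The function
\[
\psi(w)=\max\{1-2w,\;2(1-2w)\},\qquad w\in[0,1],
\]
counts payments twice and gains once. It decreases from $2$ to $-1$.

\begin{definition}[Drag]
Fix a probability vector $\pi$ on $\V$. The drag of a possibly empty sequence $S=(i_1,\dots,i_k)$ of distinct nodes is
\[
\Delta(S)=\sum_{t=1}^k\pi_{i_t}\,\psi\big(w_{i_t}(\{i_1,\dots,i_{t-1}\})\big).
\]
The drag $\Gamma(\A)$ of a set $\A\subseteq\V$ is the minimum of $\Delta(S)$ over all such sequences that include every node of $\A$.
\end{definition}

The factor two in $\psi$ comes from the next lemma, proved in Appendix~\ref{app:jump}. It says that a uniform update pays, on average, at most half of what it gains.

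\begin{lemma}[Balance of one update]\label{lem:jump}
Let $1\ge a_1\ge\dots\ge a_L\ge0$ and $\sum_{s=1}^L(2a_s-1)\ge0$. Then $\sum_{s=1}^k(L+1-s)\,\psi(a_s)\le0$ for every $k\le L$.
\end{lemma}

\begin{theorem}[Drag bounds the distance traveled]\label{th:drag}
Consider the dynamics of Definition~\ref{def:pid} on any network $W$. Suppose that all initial opinions lie in $\{b-K+1,\dots,b\}$, and that the integer $D\ge1$ satisfies $b+D\le\theta$. Let $\T$ be the set of nodes that ever express an opinion $\ge b+D$.
\begin{enumerate}
\item For every $\pi$, we have $\bE\,\Gamma(\T)\le K/D$.
\item If $\pi$ is uniform, $D\ge K$, and $0<\eta\le1$, then
\[
\bP\big(\Gamma(\T)\ge K/D+\eta\big)\le e^{-\eta^2n/144}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (a monotone record of the trajectory):} Let $y_i(t)=x_i(t)$ until node $i$ first expresses an opinion $\ge b+D$, and let $y_i(t)=b+D$ from that time on. Nodes below $\theta$ only move upward, so $y_i(t)$ is non-decreasing. For $\ell<b+D$, let $\A_\ell(t)=\V_{>\ell}(y(t))$. Then
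\begin{equation}\label{eq:incl}
\A_\ell(t)\supseteq\V_{>\ell}(x(t)).
\end{equation}
If node $i_t$ is activated between times $t$ and $t+1$, define
\begin{align*}
Y_t&=y_{i_t}(t+1)-y_{i_t}(t),\\
X_t&=\sum_{\ell=y_{i_t}(t)}^{y_{i_t}(t+1)-1}\psi\big(w_{i_t}(\A_\ell(t))\big).
\end{align*}
Let $H=K+D$. Each $y_i$ increases by at most $H$ in total, and $|X_t|\le2Y_t$.

\emph{Step 2 (one update):} Condition on the past and on $i_t=i$. We claim that $X_t$ has non-positive mean. This is clear if $y_i(t)=b+D$. Otherwise, let $u=y_i(t)=x_i(t)<\theta$, so that $P_i(x(t))=\{u,\dots,u+L\}$ for some $L\ge0$. The numbers $a_s=w_i(\V_{\ge u+s}(x(t)))$ are non-increasing in $s$. Since $u+L\in P_i(x(t))$, equation~\eqref{eq:diff} gives $\sum_{s=1}^L(2a_s-1)\ge0$.

The new opinion is at least $u+s$ with probability $(L+1-s)/(L+1)$. Let $k=\min\{L,b+D-u\}$. By~\eqref{eq:incl} and the monotonicity of $\psi$, the conditional mean of $X_t$ is at most
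\[
\sum_{s=1}^{k}\frac{L+1-s}{L+1}\,\psi(a_s),
\]
which is non-positive by Lemma~\ref{lem:jump}.

\emph{Step 3 (regrouping by opinion):} Let $\Xi=\sum_t\pi_{i_t}X_t$, and collect its terms according to $\ell$. Each node contributes at most once for each $\ell$. Each of the $K-1$ values $\ell<b$ contributes at least $-1$, since $\psi\ge-1$.

For each of the $D$ values $b\le\ell<b+D$, the set $\A_\ell$ is initially empty and gains nodes one at a time. The contribution of $\ell$ is exactly the drag of the sequence in which they arrive, and this sequence includes $\T$. Therefore
\begin{equation}\label{eq:xi}
\Xi\ge D\,\Gamma(\T)-K.
\end{equation}
The partial sums of $\Xi$ form a supermartingale bounded in absolute value by $2H$. Hence $\bE\,\Xi\le0$, and Statement 1) follows.

\emph{Step 4 (concentration):} Let $\zeta=\eta/4$ and $\lambda=\zeta/(9H)$. Then $|X_t-\zeta Y_t|\le3Y_t\le1/\lambda$ and $Y_t^2\le HY_t$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
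\[
e^{\lambda(X_t-\zeta Y_t)}\le1+\lambda X_t-\lambda\zeta Y_t+9\lambda^2HY_t=1+\lambda X_t.
\]
By Step 2, the running products of the left side form a non-negative supermartingale. Since $\sum_tY_t\le nH$, Fatou's lemma and Markov's inequality give
\[
\bP\Big(\sum_tX_t\ge2\zeta nH\Big)\le e^{-\lambda\zeta nH}=e^{-\eta^2n/144}.
\]
For uniform $\pi$ we have $\Xi=\frac1n\sum_tX_t$, and $D\ge K$ gives $2\zeta H\le\eta D$. Statement 2) now follows from~\eqref{eq:xi}.
\end{proof}

The drag is easy to estimate when influence is mutual.

\begin{corollary}[Reciprocal networks]\label{cor:rec}
In the setting of Theorem~\ref{th:drag}, suppose that $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$ and some positive probability vector $\pi$. Then
\[
\bP(\T\ne\emptyset)\le\frac{K}{D\min_i\pi_i}.
\]
In particular, consider an undirected graph with $M$ edges and no isolated nodes, in which each node weights its neighbors equally. Then $\bP(\T\ne\emptyset)\le2MK/D$, and the expected number of nodes of odd degree in $\T$ is at most $4MK/D$.
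\end{corollary}

\begin{proof}
Let $S$ be a sequence with node set $\A$, and let $\beta_i$ be the weight that $i\in\A$ puts on its predecessors. Reciprocity gives $2\sum_{i\in\A}\pi_i\beta_i\le\sum_{i\in\A}\pi_iw_i(\A)$, so $\sum_{i\in\A}\pi_i(1-2\beta_i)\ge0$. We combine this with
\begin{align*}
\psi(w)&=(1-2w)+\max\{1-2w,0\}\\
&=\tfrac32(1-2w)+\tfrac12|1-2w|.
\end{align*}
The first node of $S$ has $\beta_i=0$, so the first identity gives $\Delta(S)\ge\min_i\pi_i$ for non-empty $S$. The second gives $\Delta(S)\ge\frac12\sum_{i\in\A}\pi_i|1-2\beta_i|$.

On an undirected graph with degrees $d_i$, we have $\pi_i=d_i/(2M)$, and $|1-2\beta_i|\ge1/d_i$ when $d_i$ is odd. Each node of odd degree thus contributes at least $1/(4M)$ to the second bound. All claims now follow from Statement 1) of Theorem~\ref{th:drag}.
\end{proof}

\begin{remark}
Sparsity alone does not produce the sparse phase. On an undirected graph with equal weights, it is unlikely that anyone advances much more than $n^2K$. If the mean degree is bounded and a positive fraction of the degrees are odd, consensus on a truth at distance $D$ has probability $O(K/D)$, uniformly in $n$. The exponential range in Theorem~\ref{th:main} relies on influence that is not returned.
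\end{remark}

A dense E--R network is not reciprocal, but its drag is nearly that of the complete graph. The following lemma is proved in Appendix~\ref{app:dense}. Its second part is used in Section~\ref{sec:extreme}.

\begin{lemma}[Dense networks]\label{lem:dense}
For every $\xi\in(0,1/5]$ and each property below, there are $\Lambda,\gamma,n_0>0$ such that $\ER(n,c,\nu)$ has the property with probability at least $1-e^{-\gamma n}$ whenever $c\mu\ge\Lambda$ and $n\ge n_0$.
\begin{enumerate}
\item For uniform $\pi$ and every $\A\subseteq\V$, we have $\Gamma(\A)\ge\min\{|\A|/n,\,1/4\}-\xi$. For $\xi=1/5$ one may take $\Lambda=1000$.
\item For every $\B\subseteq\V$, at most $\xi n$ nodes $i$ satisfy $\big|w_i(\B)-|\B|/n\big|>\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}, Statement 2)]
Condition on the initial state and on a network that has Property 1) of Lemma~\ref{lem:dense} with $\xi=4\varepsilon/5$. If $|\T|\ge\varepsilon n$, then
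\[
\Gamma(\T)\ge\frac\varepsilon5>\frac\varepsilon7+\frac\varepsilon{20}\ge\frac KD+\frac\varepsilon{20}.
\]
By Theorem~\ref{th:drag} with $\eta=\varepsilon/20$, this event has exponentially small probability. Adding the failure probability from Lemma~\ref{lem:dense} and adjusting $\gamma$ and $n_0$ completes the proof.
\end{proof}

\subsection{An extreme truth that is expressed from the start}\label{sec:extreme}
In the simulations of~\cite{luo}, the initial opinions are uniform on all of $\bO=\{1,\dots,30\}$. On the complete network, the observed frequency of consensus on the truth is close to zero for $\theta\in\{1,30\}$. Statement 1) of Theorem~\ref{th:main} covers this initial condition, but Statement 2) does not. The next theorem supplies the dense half.

\begin{theorem}[An extreme truth stays in the minority]\label{th:extreme}
Fix $K\ge4$, $\bO=\{1,\dots,K\}$, and $\theta\in\{1,K\}$. Consider the dynamics of Definition~\ref{def:pid} on $\ER(n,c,\nu)$, with initial opinions uniform on $\bO$ and independent of each other and of $W$. There is $\Lambda=\Lambda(K)$ such that, if $c\mu\ge\Lambda$, then with high probability
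\[
|\V_{=\theta}(x^*)|<\Big(\frac12-\frac1{200K^3}\Big)n,
\]
and more nodes end at the opinion adjacent to $\theta$ than at $\theta$.
\end{theorem}

\begin{proof}
By symmetry, let $\theta=K$, so that opinions only increase. A node arriving from below is at least as likely to land on $K-1$ as on $K$. We show that $K-1$ gains a strict lead early on, and that too few nodes can move from $K-1$ to $K$ to reverse it.

Let $\kappa=1/(50K^3)$, $\xi=\kappa/(10K)$, and $s=\lfloor n/(20K)\rfloor$. Condition on a network with Property 2) of Lemma~\ref{lem:dense}, and on an initial state in which every opinion has $n/K+o(n)$ holders. Both hold with high probability. The fraction $a_\ell(t)=|\V_{>\ell}(x(t))|/n$ starts at $1-\ell/K+o(1)$, is non-decreasing, and grows by at most $1/n$ per step.

Call $i$ \emph{typical} at time $t$ if $|w_i(\V_{>\ell}(x(t)))-a_\ell(t)|\le\xi$ for all $\ell$. At most $K\xi n$ nodes are not typical. Hence, for $t\le2s$, each of the opinions $1$ and $2$ has at least $n/(2K)$ typical holders. Let $G_i(u,v)$ denote the quantity in~\eqref{eq:diff}. A node $i$ at $u$ can move to $v>u$ exactly when $G_i(u,v)\ge0$.

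\emph{Step 1 (an initial shift):} A typical node satisfies
\[
G_i(1,3)\ge2-6/K-4\xi-o(1)>0.
\]
Each of the first $s$ steps therefore moves a node from $1$ to $3$ with conditional probability at least $1/(2K^2)$. Since $s/(2K^2)=n/(40K^3)-O(1)$, we have $a_2(s)\ge a_2(0)+\kappa$ with high probability. Assume this from now on.

\emph{Step 2 (updates that stop just short of the truth):} Note that $\sum_{\ell=2}^{K-2}(1-2\ell/K)=0$, and that this range includes $\ell=2$ because $K\ge4$. For $s\le t\le2s$, a typical node thus satisfies
\begin{align*}
G_i(2,K-1)&\ge2\kappa-2K\xi-o(1)>0,\\
G_i(2,K)&\le-(1-2/K)+1/5+2K\xi+o(1)<0.
\end{align*}
If it holds opinion $2$, then $P_i(x(t))=\{2,\dots,K-1\}$.

\emph{Step 3 (the lead of opinion $K-1$):} Let $I_t=1$ if the update between times $t$ and $t+1$ moves a node from $\{1,\dots,K-2\}$ to $K-1$. Let $I_t=-1$ if it moves such a node to $K$, and $I_t=0$ otherwise. Since updates are uniform on intervals, the conditional mean of $I_t$ is always non-negative. By Step 2, it is at least $1/(2K^2)$ for $s\le t<2s$.

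Each node accounts for at most one non-zero $I_t$. The martingale obtained by subtracting the conditional means therefore has second moment at most $n$. By Doob's inequality, with high probability,
\begin{equation}\label{eq:lead}
\sum_{t'<t}I_{t'}\ge\kappa n\qquad\text{for all }t\ge2s.
\end{equation}

\emph{Step 4 (the lead persists):} Let $N_z(t)=|\V_{=z}(x(t))|$, and let $\tau\le\infty$ be the first time that $N_K\ge(1/2-\kappa/4)n$. We have $\tau>2s$, because $N_K(2s)\le(1/4+1/40+o(1))n$.

Fix a finite $t$ with $2s\le t\le\tau$. A node that has moved from $K-1$ to $K$ by time $t$ satisfies $w_i(\V_{=K}(x(t)))\ge1/2$ by~\eqref{eq:diff}. As $N_K(t)\le(1/2-\kappa/4)n+1$, Property 2) allows at most $\xi n$ such nodes. Together with~\eqref{eq:lead}, this gives
\begin{equation}\label{eq:gap}
N_{K-1}(t)-N_K(t)\ge(\kappa-2\xi-o(1))n>\kappa n/2.
\end{equation}
If $\tau$ were finite, \eqref{eq:gap} would give $N_{K-1}(\tau)+N_K(\tau)>n$. Hence $\tau=\infty$ and~\eqref{eq:gap} holds at the equilibrium, which proves both claims.
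\end{proof}

\section{Conclusions}
This paper proves that PID opinion dynamics with uniform updates has two phases on directed E--R networks with positive out-degrees. For fixed $c\le2$, individuals who listen to a single source overshoot often enough to break up every large false agreement, and almost the whole group reaches a truth that may be exponentially far away. For large $c$, and on reciprocal networks, progress is paid for out of the initial disagreement, which limits the distance covered. These results give a rigorous basis to the harmful effect of density found numerically in~\cite{luo}.

Three questions remain open. The first is the behavior for $2<c<1000/\mu$, a range that contains the best density observed in~\cite{luo} for $100$ nodes. The second is whether a sparse phase exists on random networks in which every node has several out-neighbors, since our proof uses followers. The third is whether the exponential bound on $|\bO|$ can be removed.

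\appendices

\section{Proof of Lemma~\ref{lem:skip}}\label{app:skip}
For Statement 1), note that $h\le3/4$ except at $z$. If the set contains $z$, it also contains $z-1$ or $z+1$, where $h\le1/2$. The average over this pair is at most $3/4$.

For Statement 2), no element of $P_i(x)$ is farther from $\theta$ than $x_i$ is. This settles the case $h(x_i)=0$. The cases $x_i=z$ and $P_i(x)=\{x_i\}$ are trivial, and the case $h(x_i)=3/4$ then follows from Statement 1) and Fact~\ref{fact}.

Let $h(x_i)=1/2$. Then $h\le1/2$ on $P_i(x)\setminus\{z\}$. Since $h(z+1)=0$, it suffices to show that $z\in P_i(x)$ implies $z+1\in P_i(x)$. If $x_i>z$, this holds because $P_i(x)$ is an interval. Otherwise $x_i=z-1$. Let $j$ be the out-neighbor of $i$. From $|z-x_j|\le|z-1-x_j|$ we get $x_j\ge z$, and hence $|z+1-x_j|\le|z-1-x_j|$. As $z+1\le\theta$, we conclude that $z+1\in P_i(x)$.

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}
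Call a set $\C$ of $t\ge1$ nodes a \emph{$(t,k)$-set} if
\begin{itemize}
\item no node outside $\C$ has a heavy link into $\C$;
\item exactly $t-k$ nodes of $\C$ have a heavy link into $\C$;
\item each of the other $k$ nodes of $\C$ has at least two out-neighbors in $\C$.
\end{itemize}
If $\U$ is non-empty, it is a $(|\U|,0)$-set.

Let $\M$ be strictly cohesive and not contained in $\U$. Every heavy link from a node of $\M$ ends in $\M$. Hence $\M$ contains a node without a heavy link, and every such node has at least two out-neighbors in $\M$. Adding to $\M$ all nodes whose heavy path enters $\M$ produces a $(t,k)$-set with $1\le k\le|\M|$.

We now count these sets. Fix $\C$ and let $q=R_nt/n$. A node in $\C$ has a heavy link into $\C$ with probability $R_n(t-1)/(n-1)\le q$. A node outside $\C$ has one with probability $R_nt/(n-1)\ge q$. Since the out-degree has a bounded second moment, a node has two out-neighbors in $\C$ with probability at most $C_0t^2/n^2$ for a constant $C_0$. By independence of the rows, the expected number $E_{t,k}$ of $(t,k)$-sets satisfies
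\[
E_{t,k}\le\binom nk\Big(\frac{C_0t^2}{n^2}\Big)^k\,\bP(Q=t-k),
\]
where $Q$ is binomial with parameters $n-k$ and $q$. Markov's inequality for $R_n^{-Q}$ gives
\[
\bP(Q=t-k)\le R_n^{t-k}e^{nq(1/R_n-1)}=R_n^{-k}\big(R_ne^{1-R_n}\big)^t.
\]
As $R_n\to R\in(0,1)$, there is $\rho>0$ with $R_ne^{1-R_n}\le e^{-2\rho}$ for large $n$. The case $k=0$ gives the bound on $\bP(|\U|=t)$.

For $k\ge1$, use $\binom nk\le(en/k)^k$ and $t^{2k}e^{-\rho t}\le(2k/(e\rho))^{2k}$ to get
\[
E_{t,k}\le(C_1k/n)^ke^{-\rho t}
\]
for a constant $C_1$. Let $\delta=1/(2C_1)$. For $k\le\delta n$ we have $(C_1k/n)^k\le(C_1k/n)2^{1-k}$. The sum of $E_{t,k}$ over $t\ge1$ and $1\le k\le\delta n$ is therefore $O(1/n)$, which proves the first claim.

Finally, $\U=\emptyset$ exactly when the heavy links form no cycle. Join each node without a heavy link to an added root. Then every node independently points to the root with probability $1-R_n$ and to each other node with probability $R_n/(n-1)$. By the directed matrix-tree theorem, the probability of obtaining a spanning tree directed to the root is
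\[
\det\Big(I-\frac{R_n(\mathbf 1\mathbf 1^{\top}-I)}{n-1}\Big)=(1-R_n)\Big(1+\frac{R_n}{n-1}\Big)^{n-1}.
\]
This tends to $(1-R)e^R$.

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}
\emph{Step 1 (a single node):} Take $d$ normalized random weights and mark each independently with probability $u$. Let $g_d(u)$ be the probability that the marked weights sum to more than $1/2$, and define
\[
g(u)=\tfrac34p_1u+\sum_{d\ge2}p_dg_d(u).
\]
We claim that, for $c\le2$,
\begin{equation}\label{eq:sub}
g(u)\le(1-p_1/16)\,u\qquad\text{for all }u\in[0,1].
\end{equation}

For fixed weights, any two sets of weight more than $1/2$ intersect. The biased Erd\H{o}s--Ko--Rado theorem~\cite{ahlswede,friedgut} states that, for $u\le1/2$, a set containing each element independently with probability $u$ belongs to a given intersecting family with probability at most $u$. Thus $g_d(u)\le u$ for $u\le1/2$, and~\eqref{eq:sub} holds in this range.

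Let $u\ge1/2$. At most one of a set and its complement has weight above $1/2$, and the one with more elements is at least as likely to be the marked set. Hence $g_d(u)\le\maj_d(u)$, the probability that the marked elements form a majority when ties are broken by a fair coin. We have $\maj_2(u)=u$, $\maj_4=\maj_3$, $\maj_6=\maj_5$, and
\begin{align*}
\maj_3(u)-u&=u(1-u)(2u-1)\le u/8,\\
\maj_5(u)-u&=u(1-u)(2u-1)\big(1+3u(1-u)\big)\\
&\le7u/32.
\end{align*}
For $d\ge7$ we use $g_d(u)-u\le1-u\le u$. Since $p_d/p_1\le2^{d-1}/d!$, we have $p_3+p_4\le p_1$, $p_5+p_6\le8p_1/45$, and $\sum_{d\ge7}p_d\le p_1/50$. Therefore
\[
g(u)-u\le p_1u\Big(-\frac14+\frac18+\frac7{180}+\frac1{50}\Big)\le-\frac{p_1u}{16}.
\]

\emph{Step 2 (counting):} For $0\le s\le n-1$, let $q_n(s)$ be the probability that a node belongs to $\Z$ and puts weight more than $1/2$ on $s$ specified other nodes. It is non-decreasing in $s$. The out-degree converges to $(p_d)$ in total variation, and for each fixed degree, sampling with and without replacement differ by $O(1/n)$. Hence $q_n(s-1)=g(s/n)+o(1)$ uniformly in $1\le s\le n$. By~\eqref{eq:sub}, for large $n$ and $s>\delta n$,
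\begin{equation}\label{eq:qn}
q_n(s-1)\le s/n-p_1\delta/32.
\end{equation}

Unions of strictly cohesive sets are strictly cohesive, so $\Z$ has a largest strictly cohesive subset $\M$. By maximality,
\[
\M=\{i\in\Z\mid w_i(\M)>1/2\}.
\]
The rows, together with the memberships in $\Z$, are independent across nodes. A fixed set of size $s$ therefore satisfies this equation with probability at most $q^s(1-q)^{n-s}$, where $q=q_n(s-1)$. The sum of this bound over all sets of size $s$ is the probability that a binomial variable with parameters $n$ and $q$ equals $s$. By~\eqref{eq:qn} and Hoeffding's inequality,
\[
\bP(|\M|>\delta n)\le n\exp\big(-2n(p_1\delta/32)^2\big),
\]
which proves the lemma.

\section{Proof of Lemma~\ref{lem:jump}}\label{app:jump}
Let $f_s=2a_s-1$, and let $r$ be the number of indices with $f_s\ge0$. Then $\psi(a_s)=-f_s\le0$ for $s\le r$ and $\psi(a_s)=2|f_s|>0$ for $s>r$. The partial sums first decrease and then increase, so it suffices to treat $k=L>r$.

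Let $F_+=\sum_{s\le r}f_s$ and $F_-=\sum_{s>r}|f_s|$. By assumption, $F_-\le F_+$. Clearly,
\[
\sum_{s\le r}(L+1-s)f_s\ge(L+1-r)F_+.
\]
For $s>r$, the numbers $|f_s|$ are non-decreasing, while the coefficients $L+1-s$ decrease and have average $(L+1-r)/2$. Chebyshev's sum inequality gives
\[
2\sum_{s>r}(L+1-s)|f_s|\le(L+1-r)F_-.
\]
Subtracting the first inequality from the second proves the lemma.

\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}
\emph{Step 1 (most rows are diffuse):} Let $c\mu\ge\Lambda\ge1000$ and $\sigma^2=5/(4\Lambda)$. Call node $i$ \emph{diffuse} if $\sum_jw_{ij}^2\le\sigma^2$. Raw weights are at most $1$, so $i$ is diffuse if its total raw weight is at least $4\Lambda/5$.

Before conditioning, this total is a sum of independent $[0,1]$-valued variables with mean $c\mu$. By Chernoff's bound, it is below $4\Lambda/5$ with probability at most $e^{-\Lambda/50}\le1/(2\Lambda)$. Conditioning on a positive total only lowers this probability. By Hoeffding's inequality, with probability at least $1-e^{-n/(2\Lambda^2)}$, at most $n/\Lambda$ nodes are not diffuse. From now on, condition on degrees and lists of weights with this property.

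For fixed $\B$, the mean of $w_i(\B)$ is within $1/n$ of $|\B|/n$. The out-neighbors of $i$ are sampled without replacement, so the indicators that they lie in $\B$ are negatively associated~\cite{joag}. In particular, the moment generating function of $w_i(\B)$ is at most its value for independent indicators. For diffuse $i$ and all real $\lambda$, Hoeffding's lemma then gives
\begin{equation}\label{eq:mgf}
\bE\exp\big(\lambda(w_i(\B)-\bE w_i(\B))\big)\le e^{\lambda^2\sigma^2/8}.
\end{equation}

\emph{Step 2 (Property 1):} Fix an even integer $m$ and a number $\chi>0$. Given a sequence $S=(i_1,\dots,i_k)$, give node $i_t$ the label $l_t=\lceil mt/n\rceil$ and leave the other nodes unlabeled. At most $(m+1)^n$ labelings arise. Let $\B_l$ be the set of nodes with label at most $l$, so that $|\B_l|\le ln/m$. Let $\alpha_t=2$ if $l_t\le m/2$, and $\alpha_t=1$ otherwise. Then
\begin{equation}\label{eq:lin}
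\psi\big(w_{i_t}(\{i_1,\dots,i_{t-1}\})\big)\ge\alpha_t\big(1-2w_{i_t}(\B_{l_t})\big).
\end{equation}
The quantity
\[
Q=\sum_{t:\,i_t\text{ diffuse}}2\alpha_t\big(w_{i_t}(\B_{l_t})-\bE w_{i_t}(\B_{l_t})\big)
\]
depends on $S$ only through the labeling. Its terms are independent and $\sum_t\alpha_t^2\le5n/2$. Hence~\eqref{eq:mgf} gives
\[
\bP(Q\ge\chi n)\le e^{-\chi^2n/(5\sigma^2)}=e^{-4\Lambda\chi^2n/25}.
\]
If $4\Lambda\chi^2/25>\log(m+1)$, then $Q<\chi n$ for all labelings, except with exponentially small probability.

On this event, use~\eqref{eq:lin} for diffuse nodes and $\psi\ge-1\ge\alpha_t(1-2l_t/m)-3$ for the others. For every $S$ we obtain
\begin{align*}
\Delta(S)&\ge\frac1n\sum_{t=1}^k\alpha_t\Big(1-\frac{2l_t}m\Big)-\chi-\frac3\Lambda-\frac4n\\
&\ge\int_0^{k/n}\psi(u)\,du-\frac3{2m}-\chi-\frac3\Lambda-O\Big(\frac mn\Big).
\end{align*}
The term $3/(2m)$ is the integral over $[0,1]$ of the error $\psi(u)-\psi(\lceil mu\rceil/m)\ge0$.

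The integral $\int_0^a\psi$ equals $2a(1-a)$ for $a\le1/2$ and $1/2-(a-1/2)^2$ for $a\ge1/2$. It is thus at least $\min\{a,1/4\}$. A sequence that includes $\A$ has $k\ge|\A|$. Property 1) therefore holds for large $n$ provided that
\[
\frac3{2m}+\chi+\frac3\Lambda<\xi\quad\text{and}\quad\frac{4\Lambda\chi^2}{25}>\log(m+1).
\]
Both conditions can be met by choosing $m$ and $\chi$ first and then $\Lambda$. For $\xi=1/5$, take $m=60$, $\chi=0.17$, and $\Lambda=1000$. The conditions read $0.198<0.2$ and $4.624>\log61\approx4.111$.

\emph{Step 3 (Property 2):} Let $n\ge2/\xi$ and fix $\B$. By~\eqref{eq:mgf}, a diffuse node satisfies $|w_i(\B)-|\B|/n|>\xi$ with probability at most $q=2e^{-\xi^2/(2\sigma^2)}$. Choose $\Lambda\ge\max\{1000,2/\xi\}$ so large that $4q^{\xi/2}\le1/2$. A union bound over $\B$ and over sets of nodes shows that, with probability at least $1-4^nq^{\xi n/2}\ge1-2^{-n}$, no $\B$ has $\xi n/2$ or more such diffuse nodes. At most $n/\Lambda\le\xi n/2$ nodes are not diffuse, and Property 2) follows.

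\begin{thebibliography}{99}

\bibitem{prentice} D. A. Prentice and D. T. Miller, ``Pluralistic ignorance and alcohol use on campus: Some consequences of misperceiving the social norm,'' \emph{J. Pers. Soc. Psychol.}, vol. 64, pp. 243--256, 1993.

\bibitem{luo} Y. Luo, C. Zhang, Q. Liu, H. Zhu, and W. Mei, ``Pareto-improvement-driven opinion dynamics explaining the emergence of pluralistic ignorance,'' arXiv:2511.06713, 2025.

\bibitem{degroot} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol. 69, pp. 118--121, 1974.

\bibitem{mei22} W. Mei, F. Bullo, G. Chen, J. M. Hendrickx, and F. D\"orfler, ``Micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism,'' \emph{Phys. Rev. Research}, vol. 4, 023213, 2022.

\bibitem{mei24} W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, and F. D\"orfler, ``Convergence, consensus, and dissensus in the weighted-median opinion dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.

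\bibitem{cheng} J. Cheng and W. Mei, ``Equilibria and consensus in mixed weighted-average and weighted-median opinion dynamics: The consensus-promoting role of weighted-average individuals,'' arXiv:2610.16406, 2026.

\bibitem{morris} S. Morris, ``Contagion,'' \emph{Rev. Econ. Stud.}, vol. 67, pp. 57--78, 2000.

\bibitem{zollman} K. J. S. Zollman, ``The communication structure of epistemic communities,'' \emph{Philos. Sci.}, vol. 74, pp. 574--587, 2007.

\bibitem{feldman} M. Feldman, N. Immorlica, B. Lucier, and S. M. Weinberg, ``Reaching consensus via non-Bayesian asynchronous learning in social networks,'' arXiv:1408.5192, 2014.

\bibitem{mohan} D. Mohan and P. Pra{\l}at, ``Asynchronous majority dynamics on binomial random graphs,'' arXiv:2309.04691, 2023.

\bibitem{watts} D. J. Watts, ``A simple model of global cascades on random networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 99, pp. 5766--5771, 2002.

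\bibitem{amini} H. Amini, ``On bootstrap percolation in living neural networks,'' arXiv:0910.0627, 2009.

\bibitem{detering} N. Detering, T. Meyer-Brandis, and K. Panagiotou, ``Bootstrap percolation in directed and inhomogeneous random graphs,'' arXiv:1511.07993, 2015.

\bibitem{hopfield} J. J. Hopfield, ``Neural networks and physical systems with emergent collective computational abilities,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 79, pp. 2554--2558, 1982.

\bibitem{ahlswede} R. Ahlswede and G. O. H. Katona, ``Contributions to the geometry of Hamming spaces,'' \emph{Discrete Math.}, vol. 17, pp. 1--22, 1977.

\bibitem{friedgut} E. Friedgut, ``On the measure of intersecting families, uniqueness and stability,'' \emph{Combinatorica}, vol. 28, pp. 503--528, 2008.

\bibitem{joag} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol. 11, pp. 286--295, 1983.

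\end{thebibliography}

\end{document}
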